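# The Limits of Structural Dimension Reduction in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural dimension reduction replaces a Bayesian network by the subnetwork induced on the directed convex hull of the query variables. The hull is computable in polynomial time, and no smaller induced subnetwork reproduces its marginal model. This work asks how much more can be removed when the reduced network may have any directed acyclic graph. The saving can be almost total, but no polynomial-time algorithm can guarantee any of it unless P = NP. For networks with $n$ vertices, bounded in-degree and four query variables, it is NP-hard to distinguish those that admit an exact reduction to $n^{\varepsilon}$ variables from those that admit no reduction at all. The optimum is NP-hard to approximate within $n^{1-\varepsilon}$ even when every vertex has at most two parents. These bounds hold for independence models and for Gaussian models. For independence models, four query variables and two parents are the smallest nontrivial values. Proofs are given in the appendices.

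## 1. Introduction

A Bayesian network (BN) describes a joint distribution through a directed acyclic graph (DAG) and one conditional distribution per vertex. A query usually involves a small set $R$ of variables, so it is natural to discard as many others as possible before estimation or inference. The difficulty is that a marginal of a DAG model need not be a DAG model. One response is to use a larger class of graphs [5, 20]. Another is to retain a superset $H$ of $R$ on which the marginal model is still that of a DAG.

The second approach has been developed under the name of collapsibility [16, 26]. It asks that the marginal model on $H$ be the model of the induced subgraph $G_H$. Heng, Guo and Sun [12] proved that the smallest such $H$ is the directed convex hull of $R$, and they computed it in polynomial time. Later work adapts the hull to the estimation of causal effects [4] and to the decomposition of networks [13]. In all of these methods the reduced graph is an induced subgraph.

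This restriction can be expensive. In the path $v_1\to\cdots\to v_n$, the hull of $\{v_1,v_n\}$ is the whole path, although the single edge $v_1\to v_n$ describes the marginal model exactly. Reductions that add edges are familiar from influence diagrams [21] and from causal estimation [10]. One may therefore hope for an efficient method that keeps an exact DAG model and goes well below the hull whenever this is possible.

The closest earlier results concern a fixed set of retained variables. Evans [6] characterizes when the resulting marginal model is a DAG model. Chickering, Heckerman and Meek [3] prove that it is NP-hard to find a DAG with the fewest parameters whose model contains a given marginal. Textor, Idelberger and Liśkiewicz [23] prove hardness of minimizing the number of latent variables that explain given pairwise independences. We know of no earlier lower bound for choosing which variables to retain.

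Our contributions are as follows.

- We show that beating the hull by even one vertex is NP-hard. This holds with four query variables and in-degree at most 12, and under the promise that if any reduction exists, then one with $n^{\varepsilon}$ vertices exists (Theorem 1).
- We deduce that the trivial approximation ratio $O(n)$ of the hull is essentially optimal. Under the exponential time hypothesis, it cannot be improved by a factor of $(\log n)^{1+\varepsilon}$ (Corollary 1).
- We prove a gap of $n^{\varepsilon}$ against $(1/3-\delta)n$ for networks of in-degree two. Here the small reduced network also has bounded in-degree (Theorem 2).

Section 2 fixes notation. Section 3 introduces representable sets, and Section 4 builds the network on which both lower bounds rest. Section 5 states the lower bounds, and Section 6 discusses their scope.

## 2. Preliminaries

Let $G=(V,E)$ be a DAG with $n=|V|$. We write $pa(v)$ for the parents of $v$, $An(A)$ for $A$ together with its ancestors, and $G_A$ for the subgraph induced on $A$. A *source* is a vertex without parents. The *in-degree* of $G$ is $\max_v|pa(v)|$. We say that $G$ *extends* a DAG $G_0$ if $G_0$ is an induced subgraph of $G$ that receives no edge from the other vertices.

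We write $X\perp Y\mid Z$ for d-separation. The set of these statements is $I(G)$, and $I(G)_H$ consists of those with $X,Y,Z\subseteq H$. Recall that $X\perp Y\mid Z$ holds exactly when $Z$ separates $X$ from $Y$ in the moral graph of $G_{An(X\cup Y\cup Z)}$. Any two non-adjacent vertices are d-separated by some set [17].

The *Gaussian model* $\mathcal N(G)$ is the set of laws of the systems
$$X_v=\sum_{u\in pa(v)}\lambda_{uv}X_u+\epsilon_v\qquad(v\in V),$$
where the errors $\epsilon_v$ are independent centred normal variables with positive variances. It consists of all nonsingular centred normal laws satisfying $I(G)$. A conditional independence holds throughout $\mathcal N(G)$ if and only if it belongs to $I(G)$ [22]. The set of marginals on $H$ is $\mathcal N(G)_H$.

For every $H\subseteq V$, there is a maximal ancestral graph on $H$ with independence model $I(G)_H$. It is obtained from d-separation and ancestry tests, one of each kind per pair of vertices [20]. Markov equivalence of two maximal ancestral graphs is decidable in polynomial time [1].

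A path between non-adjacent vertices $u,v\in H$ is an *inducing path* of $H$ if each of its internal vertices in $H$ is a collider and each collider is an ancestor of $u$ or $v$. The set $H$ is *d-convex* if it has no inducing path. By [12, Section 3], this is equivalent to $I(G)_H=I(G_H)$. Every $R$ lies in a unique smallest d-convex set, called its *d-convex hull*.

We use the exponential time hypothesis (ETH) in the form that 3SAT with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ [15].

## 3. Representable sets and their properties

We first remove the requirement that the reduced graph be induced.

**Definition 1 (Representability).** A set $H\subseteq V$ is *CI-representable* if $I(G)_H=I(D)$ for some DAG $D$ on $H$. It is *M-representable* if $\mathcal N(G)_H=\mathcal N(D)$ for some DAG $D$ on $H$.

The facts in Section 2 give
$$\text{d-convex}\ \Longrightarrow\ \text{M-representable}\ \Longrightarrow\ \text{CI-representable}.$$
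CI-representability does not depend on the state spaces of the variables.

Fix $H$, and let $x,y\in H$ be distinct. Call them *confounded* if there is a path $x\leftarrow\cdots\leftarrow v\to\cdots\to y$ whose internal vertices all lie outside $H$. An *instrument for $x$ against $y$* is a pair $(w,Z)$, with $w\in H\setminus\{x,y\}$ and $Z\subseteq H\setminus\{w,x,y\}$, such that
$$w\not\perp x\mid Z\qquad\text{and}\qquad w\perp y\mid Z.$$
The next lemma is a form of the classical obstruction $a\to x\leftrightarrow y\leftarrow d$ [6, 20, 25].

**Lemma 1 (Obstruction).** *If $H$ is CI-representable, then no two confounded vertices of $H$ both have an instrument against the other.*

To establish representability we use a Gaussian counterpart of known rules for latent variables [5, 14].

**Lemma 2 (Elimination).** *Let $v$ have a child $y$ and at most one other child $x$. If $x$ exists, suppose that*
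$$pa(v)\subseteq pa(x)\setminus\{v\}\subseteq pa(v)\cup pa(y).$$
*Form $G'$ by deleting $v$ and adding $pa(v)$, together with $x$ if it exists, to the parents of $y$. Then $G'$ is a DAG and $\mathcal N(G)_{V\setminus\{v\}}=\mathcal N(G')$.*

**Example 1.** Let $G$ be $a\to b\leftarrow p\leftarrow q\to c\leftarrow d$, and let $R=\{a,b,c,d\}$. By Lemma 2, both $R\cup\{p\}$ and $R\cup\{q\}$ are M-representable. By Lemma 1, their intersection $R$ is not even CI-representable. Representable sets thus lack the closure property that makes the hull unique. Choices between vertices such as $p$ and $q$ will be the source of hardness.

The following structure lets a few retained vertices force many others while keeping the in-degree small. It uses the standard device of divorcing parents [18].

**Definition 2 (Rails and ladders).** Fix an integer $\Delta\ge2$. To add a *rail* over a nonempty list of distinct vertices, cut the list into consecutive blocks of length $\Delta-1$, the last possibly shorter. For each block in turn, create a vertex whose parents are that block and the preceding new vertex, if there is one. The last new vertex is the *end* of the rail, and the others are *interior*. A listed vertex *enters* at the vertex created for its block.

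For disjoint lists $A,B,Q$, with $A$ and $B$ nonempty, the *ladder* over $(A;B;Q)$ consists of two rails. The left rail is over $A$ followed by $Q$, and the right rail is over $B$ followed by $Q$. The members of $Q$ are its *rungs*.

**Lemma 3 (Forcing).** *Let $G$ contain a ladder over $(A;B;Q)$, possibly with additional edges. Let $H$ be CI-representable and contain both ends. Suppose that:*

1. *some $\alpha\in A\cap H$ is a source and is not an ancestor of the right end;*
2. *there are $\beta\in B\cap H$ and $Z\subseteq H\setminus\{\beta\}$, with $Z$ disjoint from both rails, such that $\beta\perp x\mid Z$ for every $x$ on the left rail.*

*Then $H$ contains every rung and every common parent of the two ends. Condition 2 holds with $Z=\emptyset$ if some $\beta\in B\cap H$ is a source and is not an ancestor of the left end.*

Finally, in the smallest cases no vertex outside $R$ is needed.

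**Proposition 1.** *If $|R|\le3$, or if $G$ has in-degree at most one, then $R$ is CI-representable.*

## 4. A network that encodes allocation problems

We reduce from the following problem, a variant of constraint graph satisfiability [11].

**Definition 3 (Allocation instance).** An instance has a set $U$ of *agents* and a set of *items*. Each item is claimed by exactly two distinct agents. Each agent has a nonempty family of *demands*, and each demand is a nonempty set of items claimed by that agent. Demands of different agents are regarded as distinct, and every item belongs to some demand. The *degree* is the largest number of items claimed by one agent.

An *allocation* gives each item to one of its two claimants. An agent is *satisfied* if it receives an item from each of its demands.

In the network below, each item becomes a pair $q\to p$ as in Example 1. Each agent becomes a ladder whose rungs can be removed only if the agent is satisfied.

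**Definition 4 (Core).** Given an allocation instance and integers $\Delta\ge2$ and $N\ge1$, build a DAG as follows.

1. Create a source $s_j$ for each demand $j$. For an item $e$, let $S_e$ list the sources of the demands containing $e$. For an agent $g$, let $S_g$ list the sources of its demands.
2. For each item $e$, add a rail over $S_e$, with end $q_e$. Then add a rail over $(S_e,q_e)$, with end $p_e$. In particular, $q_e\to p_e$. Assign $q_e$ to one claimant and $p_e$ to the other. The vertex assigned to $g$ is its *port* $\pi_{g,e}$. Let $P_g$ list the ports of $g$.
3. For each agent $g$, create sources $a_g,h_{g,1},\dots,h_{g,N}$ and add the ladder over
$$\big((a_g,P_g);\ S_g;\ (h_{g,1},\dots,h_{g,N})\big).$$
Call its left end $b_g$ and its right end $c_g$.

This DAG is the *core*. Let $K$ be the set of all vertices $s_j$, $a_g$, $b_g$ and $c_g$.

Removing the port $\pi_{g,e}$ corresponds to giving $e$ to $g$. The next two lemmas make this precise.

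**Lemma 4 (Soundness).** *Let $G$ extend the core, and let $H\supseteq K$ be CI-representable in $G$.*

1. *For each item $e$, at least one of $p_e,q_e$ lies in $H$.*
2. *If $j$ is a demand of $g$ and $\pi_{g,e}\in H$ for all $e\in j$, then $h_{g,1},\dots,h_{g,N}\in H$.*
3. *There is an allocation under which every unsatisfied agent has all its rungs in $H$.*

**Lemma 5 (Completeness).** *Suppose that an allocation satisfies every agent. Then*
$$H_0=K\cup\{\pi_{g,e}: e\text{ is not given to }g\}$$
*is M-representable in the core. The representing DAG $D_0$ has in-degree bounded by a function of the degree of the instance.*

## 5. Lower bounds for dimension reduction

In both theorems, case (a) uses the stronger notion of representability and case (b) uses the weaker one. The bounds therefore hold for either notion.

**Theorem 1.** *Fix $\varepsilon>0$. Consider pairs $(G,R)$ such that $G$ has in-degree at most 12, $|R|=4$, and the d-convex hull of $R$ is $V$. It is NP-hard to distinguish the following cases:*

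- *(a) some M-representable set containing $R$ has at most $n^{\varepsilon}$ vertices;*
- *(b) $V$ is the only CI-representable set containing $R$.*

*Under ETH, no polynomial-time algorithm distinguishes them even when $n^{\varepsilon}$ is replaced by $(\log_2n)^{1+\varepsilon}$.*

Heng, Guo and Sun measure dimension reduction capability by the fraction of vertices removed. On these instances the hull has capability zero, while the best possible capability is either zero or at least $1-n^{\varepsilon-1}$.

The main difficulty is that case (b) must exclude every proper subset. A ladder forces its rungs, but its interior vertices can be removed by Lemma 2. We therefore make these vertices the rungs of a shorter ladder, and we repeat until no interior vertices remain. One unsatisfied agent then forces the entire sequence of ladders.

**Corollary 1.** *Deciding whether $R$ has a CI-representable superset smaller than its d-convex hull is NP-complete.*

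*Moreover, let $\mathrm{opt}$ be the smallest size of an M-representable superset of $R$, and fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always returns a CI-representable superset of size at most $n^{1-\varepsilon}\,\mathrm{opt}$. Under ETH, the same holds with the factor $n/(\log_2n)^{1+\varepsilon}$. Both statements hold already for $|R|=4$, where the hull achieves the factor $n/4$.*

The second theorem keeps both the original and the reduced network sparse.

**Theorem 2.** *Fix $\Delta\ge2$ and $\delta>0$. There is a constant $k$ such that the following holds for every $\varepsilon>0$. Consider pairs $(G,R)$ such that $G$ has in-degree at most $\Delta$, $|R|=4$, and the d-convex hull of $R$ is $V$. It is NP-hard to distinguish the following cases:*

- *(a) some set containing $R$ has at most $n^{\varepsilon}$ vertices and is M-representable by a DAG of in-degree at most $k$;*
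- *(b) every CI-representable set containing $R$ has at least $\left(\frac{\Delta-1}{\Delta+1}-\delta\right)n$ vertices.*

Take $\Delta=2$ and $\delta<1/3$. The reduced network in case (a) has $O(n^{\varepsilon})$ parameters, for Gaussian or binary variables. Every reduced network in case (b) has $\Omega(n)$ parameters. The same inapproximability thus holds when parameters are counted in place of vertices. By Proposition 1, neither $\Delta=2$ nor $|R|=4$ can be lowered.

## 6. Conclusion and discussion

With induced subgraphs, structural dimension reduction has a unique optimum that can be found in polynomial time. With arbitrary DAGs, a proposed reduction of the independence model can still be checked in polynomial time. Finding one is hard, however, even when almost every variable is removable. In the worst case, the d-convex hull is essentially as good as any efficiently computable exact reduction.

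One remaining question is whether a representable set of size $r$ can be found in time $f(r)n^{O(1)}$ when it exists. Another is whether Theorem 1 holds with in-degree two.

**Limitations.** These are worst-case bounds, and local rules such as Lemma 2 may still work well on practical networks. Equality of distribution families is proved for Gaussian models. For variables with a fixed finite number of states, our results concern equality of independence models, because the marginal family may satisfy further constraints.

## Appendix A. Basic results

**Lemma 6.**

1. *There is a linear-size, polynomial-time reduction from 3SAT to deciding whether all agents can be satisfied. The instances produced have degree at most three and at most two demands per agent.*
2. *For every $\gamma>0$ there is a constant $\kappa$ with the following property. On instances of degree at most $\kappa$, it is NP-hard to distinguish the case where all agents can be satisfied from the case where at most $\gamma|U|$ can.*

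*Proof.* (1) As in [24], replace the $r$ occurrences of each variable by new variables $z_1,\dots,z_r$, and add the clauses $\neg z_i\vee z_{i+1}$ with indices modulo $r$. Satisfiability is unchanged. Each new variable has three occurrences, not all of the same sign.

The agents are the clauses and the variables. The items are the occurrences, each claimed by its clause and its variable. A clause has one demand, consisting of all its occurrences. A variable has two demands, namely its two pairs of occurrences of opposite signs.

Given a satisfying valuation, give the true occurrences to the clauses and the false ones to the variables. This satisfies every agent. Conversely, suppose that every agent is satisfied. The occurrences given to clauses include no opposite pair, so they can all be made true. This satisfies the formula.

(2) We use the following consequence of the PCP theorem and parallel repetition [2, 7, 19]. For every $\gamma>0$, it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which at most a fraction $\gamma$ of the constraints can be satisfied. The alphabet size and the number of constraints on each variable are bounded in terms of $\gamma$.

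Call a satisfying pair of values an *option* of its constraint. We may assume that every constraint has an option. By duplicating every letter, we may assume that it has at least two. We also list every constraint twice. These changes preserve the optimal fraction.

The agents are the constraints. Following the conflict graph construction of [8], create an item for each two options of distinct constraints that disagree on a shared variable. These two constraints claim the item. Let $F_o$ be the set of items involving option $o$. It is nonempty, because $o$ conflicts with a different option of the duplicate constraint.

The demands of $g$ are all sets formed by choosing one item from $F_o$ for each option $o$ of $g$. Thus $g$ is satisfied if and only if it receives all of $F_o$ for some option $o$. The degree is bounded in terms of $\gamma$.

A satisfying valuation selects options whose sets $F_o$ are pairwise disjoint, so all agents can be satisfied. Conversely, given an allocation, select for each satisfied agent an option $o$ for which it receives all of $F_o$. No two selected options conflict, since an item has only one recipient. A single valuation therefore satisfies all the corresponding constraints. ∎

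**Lemma 7.** *A d-convex set that contains the endpoints of a chordless path without colliders contains the whole path.*

*Proof.* Otherwise, take a maximal run of path vertices outside the set. Together with its two neighbours on the path, it forms an inducing path between non-adjacent vertices. ∎

A *cap* over a set $Q$ consists of two new sources $a,d$ and the two rails of a ladder over $(a;d;Q)$. Its four *terminals* are $a$, $d$ and the two ends.

**Lemma 8.** *Add a cap over $Q$ to a DAG.*

1. *In any extension of the resulting DAG, a CI-representable set containing the terminals contains $Q$.*
2. *Suppose that $H\supseteq Q$ was M-representable by $D$ before the cap was added. Then $H$ together with the cap is M-representable by $D$ with the same cap added.*

*Proof.* For (1), apply Lemma 3 with $\alpha=a$ and $\beta=d$. For (2), both models are obtained by taking a law of $X_H$ in $\mathcal N(D)$ and appending the same structural equations for the cap. ∎

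## Appendix B. Proofs of the main results

### Proof of Lemma 1

Let $I(G)_H=I(D)$, and let $x,y$ be confounded. No subset of $H\setminus\{x,y\}$ blocks the confounding path, so $x$ and $y$ are adjacent in $D$. By symmetry, assume that $x\to y$.

Suppose that $(w,Z)$ is an instrument for $x$ against $y$. Take a path in $D$ from $w$ to $x$ that is open given $Z$. If it passes through $y$, its initial segment is an open path from $w$ to $y$. Otherwise append $x\to y$. The result is open because $x$ is a non-collider outside $Z$. Both cases contradict $w\perp y\mid Z$. ∎

### Proof of Lemma 2

Suppose first that $x$ exists. Every parent of $x$ is a proper ancestor of $y$, so $y$ is not an ancestor of $x$. Hence $G'$ is acyclic. Put
$$P_x=pa(x)\setminus\{v\},\qquad P_y=(pa(y)\cup pa(v))\setminus\{v\}.$$
By assumption, $pa(v)\subseteq P_x\subseteq P_y$.

Given a system for $G$, substitute the equation of $X_v$ into those of its children. This gives
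$$X_x=L_x+\eta_x,\qquad X_y=L_y+\eta_y.\tag{1}$$
Here $L_x$ and $L_y$ are linear forms in $X_{P_x}$ and $X_{P_y}$. The pair $(\eta_x,\eta_y)$ is nonsingular normal and independent of the other errors. Write $\eta_y=\theta\eta_x+\eta$, with $\eta$ independent of $\eta_x$. Then
$$X_y=L_y+\theta(X_x-L_x)+\eta,$$
which yields a system for $G'$.

Conversely, a system for $G'$ takes the form (1) after the equation of $X_x$ is substituted into that of $X_y$. Let $\sigma_x^2,\sigma_y^2$ be the variances of $\eta_x,\eta_y$, and let $\sigma_{xy}$ be their covariance. Choose
$$\sigma_{xy}^2/\sigma_x^2<t<\sigma_y^2,\qquad \mu=\sigma_{xy}/t.$$
Take independent errors $\epsilon_v,\epsilon_x,\epsilon_y$ with the positive variances $t$, $\sigma_x^2-\mu^2t$ and $\sigma_y^2-t$. Let $L$ be the part of $L_y$ involving $X_{pa(v)}$, and set
$$X_v=L+\epsilon_v,\qquad X_x=\mu X_v+(L_x-\mu L)+\epsilon_x,\qquad X_y=X_v+(L_y-L)+\epsilon_y.$$
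This is a system for $G$. It reduces to (1) with the required error covariance.

If $y$ is the only child, one inclusion again follows by substitution. For the other, use the displayed equations for $X_v$ and $X_y$ with any $0<t<\sigma_y^2$. ∎

### Proof of Lemma 3

A path without colliders that starts at a source is directed. A source is therefore d-separated, given $\emptyset$, from every other vertex of which it is not an ancestor. This proves the last sentence of the lemma.

Suppose that a rung $v$ lies outside $H$. Follow each rail from the entry of $v$ until it first meets $H$, at $x$ on the left and at $y$ on the right. If instead $v\notin H$ is a common parent of the ends, let $x,y$ be the ends. In both cases $x$ and $y$ are confounded.

The vertex $\alpha$ enters no later than any rung, so it is an ancestor of $x$. It is not an ancestor of $y$. Hence $(\alpha,\emptyset)$ is an instrument for $x$ against $y$. The directed path from $\beta$ along the right rail to $y$ avoids $Z$, while $\beta\perp x\mid Z$. Hence $(\beta,Z)$ is an instrument for $y$ against $x$. This contradicts Lemma 1. ∎

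### Proof of Proposition 1

Let $|R|\le3$, and consider the maximal ancestral graph for $I(G)_R$. If its skeleton is a two-edge path, orient the path so that the middle vertex keeps its collider status. Otherwise take any acyclic orientation. The resulting DAG has the same separations.

Now let $G$ have in-degree at most one. Then $G$ is a forest without colliders, and d-separation is ordinary separation. Define a graph $J$ on $R$ by joining two vertices when the forest has a path between them with no internal vertex in $R$. Separation in $J$ coincides with $I(G)_R$.

Subdivide every edge of the forest and consider the components left after deleting $R$. To each $v\in R$, associate the subtree consisting of $v$ and the components adjacent to it. Then $J$ is the intersection graph of these subtrees, so it is chordal [9]. A chordal graph has the same independence model as some DAG [17]. ∎

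### Proof of Lemma 4

(1) Suppose that $q_e=\pi_{g,e}$ and $p_e=\pi_{g',e}$ both lie outside $H$. Follow the left rails of $g$ and $g'$ from the entries of these ports until they first meet $H$, at $x$ and $y$. The path
$$x\leftarrow\cdots\leftarrow q_e\to p_e\to\cdots\to y$$
confounds $x$ and $y$. The source $a_g$ is an ancestor of $x$ but not of $y$, and the reverse holds for $a_{g'}$. This contradicts Lemma 1.

(2) Apply Lemma 3 to the ladder of $g$, with $\alpha=a_g$, $\beta=s_j$ and
$$Z=\{s_{j'}:j'\ne j\}\cup\{\pi_{g,e}:e\in j\}.$$
We must check that $s_j\perp x\mid Z$ for each $x$ on the left rail of $g$.

The set $A^*=An(\{s_j,x\}\cup Z)$ lies in the core. It meets no right rail, and no left rail of another agent. Let $W$ consist of $s_j$ and the vertices outside $Z$ on the two rails of each item $e\in j$.

Every child in $A^*$ of a vertex of $W$ lies on a rail of an item in $j$. The vertices of those rails, and all their parents, lie in $W\cup Z$. In the moral graph of $G_{A^*}$, the set $W\cap A^*$ therefore has no neighbour outside $W\cup Z$. Since $s_j\in W$ and $x\notin W\cup Z$, the required separation follows.

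(3) Give each item to the claimant whose port lies outside $H$, if there is one, and arbitrarily otherwise. This is well defined by (1). An unsatisfied agent $g$ has a demand $j$ from which it receives nothing. Then $\pi_{g,e}\in H$ for all $e\in j$, and (2) applies. ∎

### Proof of Lemma 5

We apply Lemma 2 repeatedly. First eliminate the interior rail vertices, each of which has one child. This leaves
$$pa(q_e)=S_e,\qquad pa(p_e)=S_e\cup\{q_e\},$$
$$pa(b_g)=\{a_g\}\cup P_g\cup\{h_{g,1},\dots,h_{g,N}\},\qquad pa(c_g)=S_g\cup\{h_{g,1},\dots,h_{g,N}\}.$$

Next, for each item $e$, eliminate the port of its recipient $g$. If this port is $p_e$, its only child is $b_g$. If it is $q_e$, use Lemma 2 with $x=p_e$ and $y=b_g$. In either case, $b_g$ gains $S_e$ and the other port of $e$ as parents.

Every agent is satisfied, so now $S_g\subseteq pa(b_g)$ for all $g$. We can therefore eliminate the rungs of $g$ one at a time, with $x=c_g$ and $y=b_g$. The remaining vertices are exactly $H_0$.

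In the resulting DAG $D_0$, the retained port of $e$ has parents $S_e$, and $c_g$ has parents $S_g$. The parents of $b_g$ are $a_g$, $c_g$, one port for each item claimed by $g$, and the sets $S_e$ for the items given to $g$. If the instance has degree $\kappa$, each agent has at most $2^\kappa$ demands. Hence $D_0$ has in-degree at most $2+\kappa+\kappa2^{\kappa+1}$. ∎

### Proof of Theorem 1

**Construction.** Take an instance from Lemma 6(1). Use $\Delta=9$ for all rails, and build the core with $N=4$. Every list in the core has length at most eight, so each of its rails is a single vertex. Let $m$ be the number of core vertices, which is linear in the size of the formula.

Let $T$ consist of the core vertices other than $b_g,c_g,h_{g,1},h_{g,2}$, for $g\in U$. No vertex of $T$ is a descendant of an excluded vertex. Fix an integer $M$ with $2m\le M\le2^m$, and extend the core in four steps.

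1. Add sources $t_1,\dots,t_M$.
2. Add $2m$ rails, called *feeders*, each over $(T,t_1,\dots,t_{2m})$. Denote their ends by $y_1,\dots,y_{2m}$.
3. For $i=1,\dots,m$, add a ladder $\Lambda_i$ over $(A_i;B_i;Q_i)$, with ends $u_{2i-1},u_{2i}$.
   - Put $A_1=(h_{g,1})_{g\in U}$ and $B_1=(h_{g,2})_{g\in U}$. The list $Q_1$ consists of $T$, the sources $t_1,\dots,t_M$ and all feeder vertices.
   - For $i\ge2$, put $A_i=(w_i)$ and $B_i=(w_i')$, where $w_i,w_i'$ are new sources. Make both of them parents of both ends of $\Lambda_{i-1}$. The list $Q_i$ consists of the interior rail vertices of $\Lambda_{i-1}$, and may be empty.
   - Finally, add the edges $y_l\to u_l$ for $l=1,\dots,2m$, where not already present.
4. Put $K_1=K\cup\{u_1,\dots,u_{2m}\}$. For $r=1,2,\dots$, add a cap over $K_r$, and let $K_{r+1}$ be its set of new vertices. Stop at the first cap with only four vertices, and let $R$ consist of these four.

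The resulting graph $G$ is acyclic. A vertex $u_l$ has at most nine parents from the rail construction and three additional ones. Every other vertex has at most nine parents. Thus $G$ has in-degree at most 12.

The feeders have at most $2m^2$ vertices in total. A rail over a list of length $\ell$ has $\lfloor(\ell-1)/8\rfloor$ interior vertices. By induction, $\Lambda_i$ has at most $(m+M+2m^2)/4^i$ interior vertices. In particular, $\Lambda_m$ has none.

For the caps, $|K_1|\le3m$, and
$$|K_{r+1}|=4+2\lfloor|K_r|/8\rfloor\le\tfrac45|K_r|\qquad\text{whenever }|K_r|\ge5.$$
Step 4 therefore terminates and adds at most $12m$ vertices. Altogether, $M\le n=O(M+m^2)$.

**Forcing all vertices.** Let $H\supseteq R$ be CI-representable. Apply Lemma 8(1) to the caps in reverse order. It follows that $H$ contains all the caps and $K_1$.

*Claim. If $h_{g,1},h_{g,2}\in H$ for some agent $g$, then $H=V$.*

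The descendants of the source $h_{g,1}$ lie among $b_g$, $c_g$, the left rail of $\Lambda_1$, the rails of later ladders and the caps. So $h_{g,1}$ is not an ancestor of the right end of $\Lambda_1$. Symmetrically, $h_{g,2}$ is not an ancestor of the left end. Lemma 3 gives $Q_1\cup\{w_2,w_2'\}\subseteq H$.

Now suppose that $w_i,w_i'\in H$ for some $i\ge2$. The descendants of $w_i$ lie among the ends of $\Lambda_{i-1}$, the left rail of $\Lambda_i$, the rails of later ladders and the caps. Here we use that the ends of $\Lambda_{i-1}$ have children only in the first cap. So $w_i$ is not an ancestor of the right end of $\Lambda_i$, and symmetrically for $w_i'$. Lemma 3 gives $Q_i\subseteq H$, and also $w_{i+1},w_{i+1}'\in H$ if $i<m$.

Since $\Lambda_m$ has no interior vertices, $H$ contains every vertex except possibly some $h_{g',1}$ and $h_{g',2}$. In particular, it contains all ports. Every agent has a demand, so Lemma 4(2) supplies the remaining vertices. This proves the claim.

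If the formula is unsatisfiable, Lemma 4(3) and the claim give case (b). For every formula, the d-convex hull of $R$ is CI-representable and hence contains $K$. Lemma 7, applied to $b_g\leftarrow h_{g,i}\to c_g$, shows that it contains $h_{g,1}$ and $h_{g,2}$. By the claim, the hull is $V$.

**A small set in the satisfiable case.** Take $H_0$ and $D_0$ from Lemma 5, and put $H_1=H_0\cup\{u_1,\dots,u_{2m}\}$. Extend $D_0$ to $D_1$ by giving $u_l$ the parents $H_0\cup\{u_1,\dots,u_{l-1}\}$. Then $\mathcal N(D_1)$ consists of all nonsingular centred normal laws on $H_1$ whose marginal on $H_0$ lies in $\mathcal N(D_0)$.

Let $G_1$ be the graph before step 4. It extends the core, so $\mathcal N(G_1)_{H_1}\subseteq\mathcal N(D_1)$. For the converse, take a law in $\mathcal N(D_1)$ with covariance matrix
$$\begin{pmatrix}\Sigma&C^{\mathsf T}\\ C&\Phi\end{pmatrix},$$
where $\Sigma$ is the block of $H_0$. By Lemma 5, some system on the core realizes $\Sigma$.

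In this system, let $\xi_g$ be the joint contribution of the four rungs of $g$ and the errors $\epsilon_{b_g},\epsilon_{c_g}$ to $(X_{b_g},X_{c_g})$. Its covariance $\Omega_g$ is positive definite. The rungs lie outside $H_0$ and have no other children in the core. We may therefore generate $\xi_g$ from them in any way that preserves $\Omega_g$.

For small $\tau>0$, each $\Omega_g-\tau I$ is positive definite. Realize it by a linear map of $(X_{h_{g,3}},X_{h_{g,4}})$. Give $\epsilon_{b_g}$ and $\epsilon_{c_g}$ variance $\tau$, and set the coefficients of $h_{g,1}$ and $h_{g,2}$ to zero. Now
$$X_{H_0}=Y+\zeta,$$
where $Y$ is a linear function of $X_T$. The vector $\zeta$ has the errors $\epsilon_{b_g},\epsilon_{c_g}$ in their coordinates and zeros elsewhere, so it is independent of $X_T$. The matrix $\Sigma_\tau=\operatorname{Cov}(Y)$ tends to $\Sigma$ as $\tau\to0$.

The Schur complement $\Phi-C\Sigma^{-1}C^{\mathsf T}$ is positive definite. We can therefore fix $\tau$ so small that both $\Sigma_\tau$ and
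$$\Psi=\Phi-C\Sigma_\tau^{-1}C^{\mathsf T}-2\tau I$$
are positive definite. Let the $X_{t_l}$ be standard normal, and put
$$Y'=C\Sigma_\tau^{-1}Y+\Psi^{1/2}(X_{t_1},\dots,X_{t_{2m}})^{\mathsf T}.$$

Each $Y'_l$ is a linear form in the listed vertices of the $l$th feeder. Put its coefficients on the entering edges, and put coefficient one along the feeder. Let the errors on that feeder have total variance $\tau$. Set $X_{u_l}=X_{y_l}+\epsilon_{u_l}$, with error variance $\tau$ and all other coefficients into $u_l$ zero. Choose the remaining parameters arbitrarily. For $X_u=(X_{u_l})_l$ we obtain
$$\operatorname{Cov}(X_u,X_{H_0})=C,\qquad \operatorname{Cov}(X_u)=C\Sigma_\tau^{-1}C^{\mathsf T}+\Psi+2\tau I=\Phi.$$

Thus $H_1$ is M-representable in $G_1$. Since $K_1\subseteq H_1$, repeated use of Lemma 8(2) shows that $H_1$ together with the caps is M-representable in $G$. This set contains $R$ and has at most $m+2m+12m=15m$ vertices.

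**Choice of $M$.** We may assume that $m$ exceeds any fixed constant, by repeating clauses. The choice $M=(15m)^{\lceil1/\varepsilon\rceil}$ gives a polynomial-time reduction with $15m\le n^{\varepsilon}$.

The choice $M=2^{\lceil(15m)^{1/(1+\varepsilon)}\rceil}$ gives $15m\le(\log_2n)^{1+\varepsilon}$ and $n=2^{o(m)}$. An algorithm running in time polynomial in $n$ would then decide 3SAT in time $2^{o(m)}$, contrary to ETH. Both choices satisfy $2m\le M\le2^m$ for large $m$. ∎

### Proof of Corollary 1

Hardness of the decision problem follows from Theorem 1. For membership in NP, guess $H$ and $D$. Compute the hull by [12] and compare sizes. Then construct the maximal ancestral graph for $I(G)_H$ and test its Markov equivalence with $D$.

For the approximation bounds, apply Theorem 1 with $\varepsilon/2$. An algorithm with the stated ratio would return a proper subset of $V$ in case (a), and it must return $V$ in case (b). Finally, the hull has at most $n$ vertices and $\mathrm{opt}\ge4$. ∎

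### Proof of Theorem 2

Take an instance from Lemma 6(2) with $\gamma=\delta/2$. Build the core with the given $\Delta$, and add one cap over $K$. Let $R$ be the terminals of this cap. The resulting DAG has in-degree at most $\Delta$. Counting the rungs and the two rails of each agent gives
$$n=\frac{\Delta+1}{\Delta-1}\,N|U|+O(|U|),\tag{2}$$
where implied constants depend only on $\Delta$ and $\delta$.

We first check that the hull of $R$ is $V$. In each ladder, the path between the ends through a given rung is chordless and has no collider. By Lemma 7, the hull contains $K$, and then every $h_{g,i}$. Each remaining vertex lies on a chordless directed path between two vertices of $R\cup K$:

- For a rail of a ladder, start at the first vertex of its list and follow the rail to its end.
- For a rail of an item $e$, start at the first vertex of $S_e$ and follow the rail to its port $\pi_{g,e}$. Then continue along the left rail of $g$ to $b_g$.

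Lemma 7 now shows that the hull is $V$.

If all agents can be satisfied, Lemmas 5 and 8(2) give an M-representable superset of $R$. It has at most $c|U|$ vertices, with $c$ independent of $N$. The representing DAG has in-degree at most a constant $k=k(\Delta,\delta)$.

Suppose instead that at most $\delta|U|/2$ agents can be satisfied. By Lemma 8(1), every CI-representable $H\supseteq R$ contains $K$. By Lemma 4(3),
$$|H|\ge(1-\delta/2)N|U|.$$
By (2), this is at least $\left(\frac{\Delta-1}{\Delta+1}-\delta\right)n$ once $N$ exceeds a constant.

Choose $N$ above this constant, at least $(c|U|)^{1/\varepsilon}$, and polynomial in $|U|$. The reduction then runs in polynomial time, and $c|U|\le N^{\varepsilon}\le n^{\varepsilon}$. ∎
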